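\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{question}{Question}
\newtheorem*{condition}{Convergence Condition}
\newtheorem*{decomposition}{Network Decomposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Diff}{\mathrm{Diff}}

\begin{document}

\title{From Gauge Measures to Local Potentials\\ in Focused Stochastic Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Focused stochastic local search is analyzed through Local Lemma conditions on an auxiliary measure. The analysis exhibits no quantity that the search decreases, and we ask whether there is a local one. We consider states that assign values to the $n$ vertices of a graph, with local flaws, local actions, and local hard constraints that never involve a blank value. We assume that the logarithm of the measure is Lipschitz and that the condition of Achlioptas and Iliopoulos, or the point-to-set condition of Achlioptas, Iliopoulos and Sinclair, holds with slack. We prove that the walk which addresses the greatest flaw present then has negative drift for a Lipschitz potential that is a sum of local terms. If the parameters of the instance are polylogarithmic in $n$, so is the range of these terms, and a flawless state can be found deterministically in polylogarithmically many rounds of the LOCAL model. This needs no commutativity, no regeneration, and no access to the measure. As an application, for fixed $\epsilon>0$ and all large $\Delta$, we list-color triangle-free graphs of maximum degree $\Delta$ with $(1+\epsilon)\Delta/\ln\Delta$ colors in $\log^{O(1)} n$ deterministic rounds. The best previous distributed bound was $(4+\epsilon)\Delta/\ln\Delta$.
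\end{abstract}

\section{Introduction}

In the flaws/actions framework of Achlioptas and Iliopoulos~\cite{AI14,AI}, a search problem is a finite set $\Omega$ of states together with subsets $f_1,\ldots,f_m\subseteq\Omega$, called \emph{flaws}. We identify a flaw with its index and write $U(\sigma)=\{i:\sigma\in f_i\}$ for the set of flaws \emph{present} in $\sigma$. The task is to find a \emph{flawless} state, one with $U(\sigma)=\emptyset$. To \emph{address} a flaw $f_i\ni\sigma$ is to move to a random state $\tau$, chosen with probability $\rho_i(\sigma,\tau)$. The possible moves are called \emph{actions}. Such a move \emph{introduces} $f_j$ if $\tau\in f_j$ and either $\sigma\notin f_j$ or $j=i$. Throughout, \emph{the walk} is the Markov chain that addresses the greatest flaw present, according to a fixed order $\pi$.

Moser and Tardos~\cite{MT} showed that the condition of the Lov\'asz Local Lemma (LLL) makes such a search converge when addressing a flaw means resampling its variables from a product measure. Harvey and Vondr\'ak~\cite{HV} extended this to actions that regenerate an arbitrary measure $\mu$. Achlioptas and Iliopoulos~\cite{AI} then removed regeneration. In their theorems $\mu$ is a \emph{gauge}: it appears only in the analysis, where it assigns each flaw a \emph{charge}, and the search converges if the charges satisfy an LLL condition. The charges were later refined in~\cite{AIK,AIS}.

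These theorems are proved by bounding the total probability of all long sequences of addressed flaws. The proofs do not say in what sense a single step makes progress. The number of flaws will not do, since it can increase in expectation. The expected remaining running time does decrease, but it is a global quantity, and changing one variable can change it by an amount proportional to the size of the instance. This leads to the following question.

\begin{question}
Suppose that flaws and actions are local and that some gauge measure certifies convergence. Is there a potential, equal to a sum of local terms and insensitive to any single variable, that the walk decreases in expectation at every flawed state?
\end{question}

We show that there is, provided that $\ln\mu$ is Lipschitz and the LLL condition holds with slack (Theorem~\ref{thm:potential}). The measure need not be a product measure, or even a Markov random field.

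\subsection{Locality beyond Resampling}

One reason to want such a potential is that it shows the \emph{problem} to be local: each part of a flawless state can be computed from a small neighborhood.

For product measures and variable resampling this is well understood. The algorithm of~\cite{MT} runs in parallel, it can be derandomized in the LOCAL model~\cite{GHK,RG}, and stronger criteria allow much faster randomized algorithms~\cite{FG,FGHMN}. Outside that setting, the general parallel algorithms we know of~\cite{Kol,Harris,HIK} address many flaws at once. They require flaws that do not cause one another to commute, and they need an initial distribution comparable to $\mu$ in order to take few rounds. A gauge measure provides neither. In fact, under the conditions of~\cite{AI} every parallel schedule of the actions can take linear time, even when started from a sample of $\mu$ (Proposition~\ref{prop:limits}).

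The potential lets us dispense with the walk. Every state that is stable for the potential is flawless, and stable states can be found locally. This gives a deterministic distributed algorithm under the same hypotheses as Theorem~\ref{thm:potential} (Theorem~\ref{thm:local}). As an application we attain Molloy's bound~\cite{Molloy} for coloring triangle-free graphs in polylogarithmically many rounds (Theorem~\ref{thm:color}). Davies-Peck and Zhang~\cite{DZ} recently noted that it was unknown whether a distributed algorithm can attain this bound.

\subsection{From a Measure to a Potential}

The proof has three steps.
\begin{itemize}
\item We confine the walk to a region and let a player earn one unit for each step it takes. The player may change variables at a fixed price. The value of this game is finite, and it is a Lipschitz potential for the region. \hfill(Section~\ref{sec:game})
\item We average these potentials over a random partition into regions of small diameter. The greatest flaw present rarely crosses a boundary, and when it does the Lipschitz property limits the loss. \hfill(Section~\ref{sec:average})
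\item We find a stable state in phases, with a slowly increasing penalty for changing variables. \hfill(Section~\ref{sec:stable})
\end{itemize}

The estimate in the first step combines the witness arguments of~\cite{AI,AIS,Kol} with the idea of writing an adversary's moves into the witness. That idea was used for dynamic algorithms by Haeupler, Mitrovi\'c, Ramachandran, Sheu and Tarjan~\cite{HMRST}, and by Assadi and Yazdanyar~\cite{AY}. The value of the game is an analogue of the available storage of control theory~\cite{Willems}. The second step uses the partition of~\cite{CKR,FRT}. The third is a variant of the algorithm of Balliu et al.~\cite{BBAKOSS} for problems that come with a local potential, and the increasing penalties are their idea. We give a separate proof because we need terms of growing range, hard constraints, and no dependence on the degree. Our main contribution is that a gauge measure yields a local potential at all.

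\section{Statement of Results}

\subsection{Setup}

Let $G=(V,E)$ be a graph with $n\ge2$ vertices. Distances and diameters of vertex sets are measured in $G$. Each vertex holds a variable with at most $q$ values, one of which is designated as \emph{blank} and written $\bot$. For assignments $\sigma,\tau$, let $\Diff(\sigma,\tau)$ be the set of vertices where they differ, and let $d(\sigma,\tau)=|\Diff(\sigma,\tau)|$.

\begin{definition}\label{def:local}
For integers $r,k\ge1$, an instance is \emph{$(r,k)$-local} if the following hold.
\begin{enumerate}
\item $\Omega$ consists of the assignments that avoid a list of \emph{forbidden patterns}. Each pattern assigns non-blank values to a nonempty set of diameter at most $r$.
\item Each flaw $f_i$ has a nonempty \emph{scope} $S_i\subseteq V$ of diameter at most $r$, and its presence depends only on the values in $S_i$.
\item Addressing $f_i$ changes at most $k$ variables, all in $S_i$. The law of the new values in $S_i$ depends only on the old values in $S_i$.
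\end{enumerate}
\end{definition}

Product spaces are the case with no forbidden patterns, where any value may serve as the blank. Partial proper colorings are another example. Blanking variables never leads out of $\Omega$.

\begin{definition}
A probability measure $\mu>0$ on $\Omega$ is \emph{$\lambda$-smooth}, where $\lambda\ge0$, if $\mu(\sigma)\le e^{\lambda}\mu(\tau)$ for all $\sigma,\tau\in\Omega$ with $d(\sigma,\tau)=1$.
\end{definition}

In particular, the uniform measure is $0$-smooth.

\subsection{Flaw Charges and the Convergence Condition}\label{sec:charges}

We allow two kinds of charges. Each specifies a set $P\subseteq[m]$ and numbers $\gamma_i^S$ for $i\in[m]$ and $S\subseteq[m]$.\medskip

\noindent{\bf Causality case.} Let $\Gamma(i)\subseteq[m]$ contain every flaw that addressing $f_i$ can introduce. Call a set \emph{independent} if it has no distinct elements $j,j'$ with $j'\in\Gamma(j)$ and $j\in\Gamma(j')$. Following~\cite{AIK}, let
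\begin{equation}\label{eq:charge}
\gamma_i=\max_{\tau\in\Omega}\frac1{\mu(\tau)}\sum_{\sigma\in f_i}\mu(\sigma)\rho_i(\sigma,\tau)\enspace.
\end{equation}
Put $\gamma_i^S=\gamma_i$ if $S$ is an independent subset of $\Gamma(i)$, and $\gamma_i^S=0$ otherwise. Put $P=\emptyset$.\medskip

\noindent{\bf Point-to-set case.} Following~\cite{AIS}, call a flaw \emph{primary} if addressing a different flaw never removes it. Let $P$ be any set of primary flaws. A transition \emph{covers} $S$ if the set $I$ of flaws it introduces satisfies $I\supseteq S$ and $I\cap P=S\cap P$. Define $\gamma_i^S$ as in~\eqref{eq:charge}, with the sum restricted to transitions that cover $S$.

\begin{condition}
There are $\delta\in(0,1)$ and $\psi_1,\ldots,\psi_m>0$ such that, with $\Psi(S)=\prod_{j\in S}\psi_j$,
\begin{equation}\label{eq:cond}
\frac1{\psi_i}\sum_{S\subseteq[m]}\gamma_i^S\,\Psi(S)\le1-\delta\qquad\text{for every }i\in[m]\enspace.
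\end{equation}
\end{condition}

The charge~\eqref{eq:charge} never exceeds the charge used in~\cite{AI}. Hence the hypotheses of Theorems 2 and 3 of~\cite{AI} each imply~\eqref{eq:cond} in the causality case. The point-to-set case is the main condition of~\cite{AIS}, which also covers backtracking algorithms.

Let $F_v$ be the set of flaws that can appear or disappear when only the variable at $v$ changes. Let
\[
Z=\max_{v\in V}\ \prod_{j\in F_v}(1+\psi_j)\prod_{j\in F_v\cap P}(1+1/\psi_j)\enspace.
\]

\begin{definition}\label{def:gauged}
For an integer $K$, an instance is \emph{$K$-gauged} if~\eqref{eq:cond} holds, in either case, for some $\lambda$-smooth measure $\mu$ and some $\delta,\{\psi_i\}$ with
\begin{equation}\label{eq:K}
K\ge\frac2\delta\left(\lambda+\ln\frac{4nq^2Z}{\delta}\right)\enspace.
\end{equation}
\end{definition}

For example, $K=O(\log n)$ suffices if $\mu$ is uniform, $\delta$ is constant, and $q$ and $Z$ are polynomial in $n$.

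\subsection{A Local Potential}

\begin{definition}
A \emph{potential of range $R$ and slope $J$} is a function $\Phi=\sum_X\phi_X$ on $\Omega$, where $X$ runs over subsets of $V$ of diameter at most $R$, for which there are weights $w_X\ge0$ with
\[
|\phi_X(\sigma)-\phi_X(\tau)|\le w_X\,|\Diff(\sigma,\tau)\cap X|\quad\text{for all }\sigma,\tau\in\Omega,
\qquad
\sum_{X\ni v}w_X\le J\quad\text{for all }v\in V\enspace.
\]
\end{definition}

Thus $\phi_X$ depends only on the variables in $X$, and $|\Phi(\sigma)-\Phi(\tau)|\le J\,d(\sigma,\tau)$.

\begin{theorem}[Main result]\label{thm:potential}
For every $(r,k)$-local, $K$-gauged instance and every order $\pi$, there is a potential $\Phi$ of range $R=2r\lceil12kK\ln n\rceil$ and slope $2K$ such that, whenever $f_i$ is the greatest flaw present in $\sigma$,
\begin{equation}\label{eq:drift}
\sum_{\tau}\rho_i(\sigma,\tau)\,\Phi(\tau)\le\Phi(\sigma)-\frac12\enspace.
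\end{equation}
Each term $\phi_X$ is determined by $n,r,k,K$ and the part of the instance and of $\pi$ within distance $O(R)$ of $X$.
\end{theorem}

The measure enters the construction only through the number $K$. On lattices, and on other graphs of slow growth, the dependence on $n$ disappears.

\begin{corollary}\label{cor:growth}
Consider a family of $(r,k)$-local instances that satisfy~\eqref{eq:cond} for $\lambda$-smooth measures, with $r,k,q,\lambda,1/\delta,Z$ bounded. Suppose that all balls of radius $\ell$ have at most $g(\ell)$ vertices, for a fixed function $g$ with $\ln g(\ell)=o(\sqrt\ell)$. Then~\eqref{eq:drift} holds for potentials whose range and slope are bounded independently of $n$.
\end{corollary}

\subsection{A Distributed Algorithm}

In the LOCAL model the vertices of $G$ are processors with distinct $O(\log n)$-bit identifiers. They communicate along edges in synchronous rounds, with no limit on message size or computation. Each vertex knows $n,r,k,K$, its domain, the forbidden patterns that involve it, and the flaws whose scopes contain it, together with their actions. It must output the value of its variable. The notation $\widetilde O$ hides powers of $\log\log n$.

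\begin{theorem}\label{thm:local}
A deterministic LOCAL algorithm finds a flawless state of every $(r,k)$-local, $K$-gauged instance in $r(kK)^2\cdot\widetilde O(\log^5n)$ rounds.
\end{theorem}

\begin{remark}
The algorithm is given neither $\mu$ nor $\{\psi_i\}$. The degree of $G$ and the number of variables that an action \emph{reads} do not appear in the bound. On the other hand, the algorithm uses exhaustive local computation, so the theorem bounds rounds and not running time. It also needs scopes of small diameter, which excludes the long cycles in the acyclic edge coloring algorithm of~\cite{AI}.
\end{remark}

We have not optimized the exponents. The next proposition, proved in Appendix~\ref{sec:examples}, shows that running the actions in parallel cannot prove Theorem~\ref{thm:local}, and that a polynomial dependence on each of $\lambda$, $1/\delta$, $\ln Z$ and $\log n$ is necessary.

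\begin{proposition}\label{prop:limits}
There are families of $(r,k)$-local instances that satisfy~\eqref{eq:cond}, with $r,k,q$ and the degree bounded, of each of the following kinds.
\begin{enumerate}
\item[(a)] The instances are $O(\log n)$-gauged. Yet with probability $1-O(1/n)$ over an initial state drawn from $\mu$, every schedule that addresses present flaws in parallel needs at least $n$ rounds.
\item[(b)] A prescribed one of $\lambda,1/\delta,\ln Z$ is $O(n)$, the other two are $O(\log n)$, and every LOCAL algorithm needs $\Omega(n)$ rounds.
\item[(c)] All of $\lambda,1/\delta,Z$ are bounded, and every LOCAL algorithm needs $\Omega(\log n)$ rounds.
\end{enumerate}
Parts (b) and (c) hold also for randomized algorithms that succeed with probability greater than $1/2$.
\end{proposition}

\subsection{Two Lemmas}

For $X\subseteq V$, let $\Omega_X$ be the set of states that are blank outside $X$, and let $F(X)=\{i:S_i\subseteq X\}$. Addressing a flaw of $F(X)$ at a state of $\Omega_X$ leads to a state of $\Omega_X$. Our first lemma is the only place where the measure is used.

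\begin{lemma}\label{lem:game}
In an $(r,k)$-local, $K$-gauged instance, for every $X\subseteq V$ there is a function $\Phi_X:\Omega_X\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] $|\Phi_X(\sigma)-\Phi_X(\tau)|\le K$ whenever $d(\sigma,\tau)=1$.
\item[(ii)] $\sum_\tau\rho_i(\sigma,\tau)\Phi_X(\tau)\le\Phi_X(\sigma)-1$ whenever $i$ is the greatest element of $U(\sigma)\cap F(X)$.
\end{enumerate}
It is determined by $K$, the domains and patterns inside $X$, and the flaws of $F(X)$ with their actions and order.
\end{lemma}

The second is a distributed form of Ekeland's variational principle~\cite{Ekeland}.

\begin{lemma}\label{lem:stable}
Let $\Omega$ be as in Definition~\ref{def:local}, let $\Phi$ be a potential of integer range $R\ge r$ and slope $J$, and let $0<\beta\le J$. Suppose that each vertex knows $R,J,\beta$ and the terms $\phi_X$ that involve it. Then in $R(J/\beta)\cdot\widetilde O(\log^4n)$ deterministic rounds one can find $\sigma\in\Omega$ such that
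\[
\Phi(\tau)\ge\Phi(\sigma)-\beta\,d(\sigma,\tau)\qquad\text{for every }\tau\in\Omega\enspace.
\]
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:local} from Theorem~\ref{thm:potential} and Lemma~\ref{lem:stable}}

Order the flaws by the least identifier in their scope, and let the vertex with that identifier break ties. In $O(R)$ rounds each vertex computes the terms that involve it in the potential of Theorem~\ref{thm:potential}. Apply Lemma~\ref{lem:stable} with $J=2K$ and $\beta=1/(4k)$, and let $\sigma$ be the result. If $\sigma$ had a flaw, then~\eqref{eq:drift} would give a state $\tau$ with $d(\sigma,\tau)\le k$ and $\Phi(\tau)\le\Phi(\sigma)-1/2$. The lemma gives $\Phi(\tau)\ge\Phi(\sigma)-1/4$, so $\sigma$ is flawless. Finally, $RJ/\beta=O(r(kK)^2\log n)$.\qed

\section{Proof of Lemma~\ref{lem:game}}\label{sec:game}

\subsection{The Game}

A player observes a state in $\Omega_X$ and at each turn either stops or makes one of two moves.
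\begin{itemize}
\item A \emph{step} addresses the greatest flaw of $F(X)$ that is present, and earns $1$. It is allowed only if there is such a flaw.
\item An \emph{edit} $(v,a,b)$ changes the variable at $v\in X$ from $a$ to $b$, and costs $K$. The new state must be in $\Omega_X$.
\end{itemize}
Let $\Phi^H(\sigma)$ be the greatest expected profit from $\sigma$ when at most $H$ moves are allowed. It is attained by a deterministic strategy and is nondecreasing in $H$. We have $\Phi^0=0$ and
\begin{equation}\label{eq:bellman}
\Phi^{H+1}(\sigma)=\max\Big\{0,\ \ 1+\sum_\tau\rho_i(\sigma,\tau)\Phi^H(\tau),\ \ \max_{\tau\in\Omega_X:\,d(\sigma,\tau)=1}\Phi^H(\tau)-K\Big\}\enspace,
\end{equation}
where $i$ is the flaw that a step would address, and unavailable moves are omitted.

We will bound $\Phi^H(\sigma)$ independently of $H$. Then $\Phi_X=\lim_H\Phi^H$ is finite, and taking limits in~\eqref{eq:bellman} gives (i) and (ii). The recursion uses only the data named in the lemma. The size of the bound plays no role.

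\subsection{Records}

Fix an initial state $\sigma_0$, a horizon $H$ and a deterministic strategy. Consider a play with $N\le H$ moves that visits $\sigma_0,\ldots,\sigma_N$. Let $h_t$ name move $t$, so that $h_t$ is a flaw or a triple $(v,a,b)$. Define sets of flaws $I_t$ and $O_t$ as follows.
\begin{itemize}
\item If move $t$ addresses $f_i$, then $O_t=\{i\}$. In the causality case $I_t=\Gamma(i)$. In the point-to-set case $I_t$ is the set of flaws that the move introduces.
\item If move $t$ is an edit at $v$, then $O_t=F_v\cap P\cap U(\sigma_{t-1})$ and $I_t=F_v$.
\end{itemize}
In every case $O_t\subseteq U(\sigma_{t-1})$ and
\begin{equation}\label{eq:persist}
U(\sigma_t)\setminus I_t\ \subseteq\ U(\sigma_{t-1})\setminus O_t\enspace.
\end{equation}
Moreover, the two sides of~\eqref{eq:persist} contain the same elements of $P$. For a step this holds because the flaws in $P$ are primary, and for an edit it holds by the definition of $F_v$.

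Going backwards in time, define
\[
E_N=P\cap U(\sigma_N),\qquad B_t=E_t\cap I_t,\qquad E_{t-1}=(E_t\setminus I_t)\cup O_t\enspace.
\]
The preceding observations give, by backward induction,
\begin{equation}\label{eq:sandwich}
P\cap U(\sigma_t)\subseteq E_t\subseteq U(\sigma_t)\qquad(0\le t\le N)\enspace,
\end{equation}
and show that the union defining $E_{t-1}$ is disjoint. Consequently
\begin{equation}\label{eq:forward}
E_t=(E_{t-1}\setminus O_t)\cup B_t,\qquad\frac{\Psi(E_t)}{\Psi(E_{t-1})}=\frac{\Psi(B_t)}{\Psi(O_t)}\enspace.
\end{equation}
The \emph{record} of the play is $E_0$ followed by the triples $(h_t,O_t,B_t)$ for $t=1,\ldots,N$. If move $t$ is a step, then the record has three further properties.
\begin{enumerate}
\item \emph{The earlier part of the record determines $h_t$.} It determines $E_{t-1}$ by~\eqref{eq:forward}. Since $h_t\in E_{t-1}\subseteq U(\sigma_{t-1})$, the flaw $h_t$ is the greatest element of $E_{t-1}\cap F(X)$.
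\item \emph{In the causality case, $B_t$ is an independent subset of $\Gamma(h_t)$.} Indeed, all of $E_N,\ldots,E_0$ are independent. The set $E_N$ is empty. Going back over an edit only removes elements. Going back over a step that addresses $f_i$ removes $\Gamma(i)$ before adding $i$.
\item \emph{In the point-to-set case, move $t$ covers $B_t$.} We have $B_t\subseteq I_t\subseteq U(\sigma_t)$, and $I_t\cap P\subseteq E_t$ by~\eqref{eq:sandwich}.
\end{enumerate}

\subsection{Summing over Records}

Fix the record of some play. To each of its moves attach a matrix $A_t$ indexed by $\Omega$. For an edit, $A_t(\sigma,\tau)$ is $1$ if the edit turns $\sigma$ into $\tau$, and $0$ otherwise. For a step addressing $f_i$, let $A_t(\sigma,\tau)=\rho_i(\sigma,\tau)$ if $\sigma\in f_i$ and, in the point-to-set case, the transition covers $B_t$. Let all other entries be $0$.

View $\mu$ as a row vector. For an edit, each column of $A_t$ has at most one nonzero entry, so smoothness gives $\mu A_t\le e^\lambda\mu$. For a step, the definition of the charges and Property 2 give $\mu A_t\le\gamma_{h_t}^{B_t}\mu$. By Property 3, the probability of the record is at most the sum of row $\sigma_0$ of $A_1\cdots A_N$. The point mass at $\sigma_0$ is at most $\mu/\mu(\sigma_0)$, so this probability is at most
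\begin{equation}\label{eq:record}
\frac1{\mu(\sigma_0)}\prod_{\text{steps }t}\gamma_{h_t}^{B_t}\prod_{\text{edits }t}e^\lambda
\;=\;
\frac{\Psi(E_0)}{\mu(\sigma_0)\Psi(E_N)}\prod_{\text{steps }t}\frac{\gamma_{h_t}^{B_t}\Psi(B_t)}{\psi_{h_t}}\prod_{\text{edits }t}\frac{e^\lambda\Psi(B_t)}{\Psi(O_t)}\enspace.
\end{equation}
The equality follows by telescoping~\eqref{eq:forward}.

The \emph{type} of a play is the word in $\{\text{step},\text{edit}\}^N$ that lists the kinds of its moves. Fix a type with $T$ steps and $M$ edits. Bound $1/\Psi(E_N)$ by $\prod_j(1+1/\psi_j)$, and sum~\eqref{eq:record} over the records of this type, from the last move to the first. At a step, $h_t$ and $O_t$ are determined by Property 1, and the sum over $B_t$ is at most $1-\delta$ by~\eqref{eq:cond}. At an edit there are at most $nq^2$ choices of $h_t$. For each of them, the sum over $B_t\subseteq F_v$ and $O_t\subseteq F_v\cap P$ is at most $e^\lambda Z$. Summing finally over $E_0$, we find that the type has probability at most
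\[
\xi\,(1-\delta)^T(nq^2e^\lambda Z)^M,\qquad\text{where}\quad\xi=\frac1{\mu(\sigma_0)}\prod_{j\in[m]}(1+\psi_j)(1+1/\psi_j)\enspace.
\]

The player's profit is $T-KM$. We have $e^{\delta/2}(1-\delta)\le e^{-\delta/2}\le1-3\delta/8$, while~\eqref{eq:K} gives $e^{-\delta K/2}nq^2e^\lambda Z\le\delta/4$. Summing over all types,
\[
\E\Big[e^{\frac\delta2(T-KM)}\Big]\le\xi\sum_{N\ge0}\Big(1-\frac{3\delta}8+\frac\delta4\Big)^N=\frac{8\xi}\delta\enspace.
\]
Jensen's inequality now gives $\Phi^H(\sigma_0)\le(2/\delta)\ln(8\xi/\delta)$ for every $H$.\qed

\section{Proof of Theorem~\ref{thm:potential}}\label{sec:average}

Let $\ell=\lceil12kK\ln n\rceil$, and let $\Ball(v,s)$ be the set of vertices within distance $rs$ of $v$. Choose $s\in\{1,\ldots,\ell\}$ uniformly and, independently, a uniformly random ordering of $V$. Assign each vertex $v$ to the first vertex of $\Ball(v,s)$. Vertices assigned to the same vertex form a \emph{part}. Every part has diameter at most $2r\ell=R$. The following estimate is standard~\cite{CKR,FRT}.

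\begin{lemma}\label{lem:partition}
A nonempty set $S$ of diameter at most $r$ meets more than one part with probability at most $(2\ln n)/\ell$.
\end{lemma}
\begin{proof}
Fix $v\in S$ and put $n_s=|\Ball(v,s)|$. Every $u\in S$ satisfies $\Ball(v,s-1)\subseteq\Ball(u,s)\subseteq\Ball(v,s+1)$. Hence $S$ lies in one part whenever the first vertex of $\Ball(v,s+1)$ belongs to $\Ball(v,s-1)$. This fails with probability
\[
\frac1\ell\sum_{s=1}^\ell\Big(1-\frac{n_{s-1}}{n_{s+1}}\Big)\le\frac1\ell\sum_{s=1}^\ell\ln\frac{n_{s+1}}{n_{s-1}}\le\frac{2\ln n_{\ell+1}}\ell\enspace.\qedhere
\]
\end{proof}

Let $p_X$ be the probability that $X$ is a part. For $\sigma\in\Omega$, let $\sigma^X\in\Omega_X$ be obtained by blanking all variables outside $X$. With the functions of Lemma~\ref{lem:game}, define
\[
\phi_X(\sigma)=p_X\,\Phi_X(\sigma^X),\qquad\Phi(\sigma)=\sum_X\phi_X(\sigma)=\E\sum_{\text{parts }X}\Phi_X(\sigma^X)\enspace.
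\]

\noindent{\bf Locality.} Whether $X$ is a part depends only on $s$ and the relative order of the vertices within distance $3r\ell$ of $X$. So $p_X$, and with it $\phi_X$, is determined as the theorem claims.\medskip

\noindent{\bf Slope.} We can pass from $\sigma^X$ to $\tau^X$ by blanking the variables on which they differ, one at a time, and then filling in their values under $\tau$. Every intermediate state is obtained from $\sigma^X$ or $\tau^X$ by blanking, so it lies in $\Omega_X$. By Lemma~\ref{lem:game}(i),
\begin{equation}\label{eq:lip}
|\Phi_X(\sigma^X)-\Phi_X(\tau^X)|\le2K\,|\Diff(\sigma,\tau)\cap X|\enspace.
\end{equation}
Since $\sum_{X\ni v}p_X=1$, the weights $w_X=2Kp_X$ give slope $2K$.\medskip

\noindent{\bf Drift.} Let $f_i$ be the greatest flaw present in $\sigma$, and draw $\tau$ from $\rho_i(\sigma,\cdot)$. Fix the partition.

Suppose that $S_i$ lies in a part $X$. The same flaws of $F(X)$ are present in $\sigma$ and in $\sigma^X$, and $f_i$ is the greatest of them. Since actions are local, $\tau^X$ has law $\rho_i(\sigma^X,\cdot)$. By Lemma~\ref{lem:game}(ii), the term of $X$ decreases by at least $1$ in expectation. The terms of the other parts do not change.

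If instead $S_i$ meets several parts, then by~\eqref{eq:lip} the sum over all parts increases by at most $2Kk$. By Lemma~\ref{lem:partition} this case has probability $\eta\le1/(6kK)\le1/6$. The expected change of $\Phi$ is therefore at most
\[
-(1-\eta)+2Kk\eta\le-\frac56+\frac13=-\frac12\enspace.
\]
This proves~\eqref{eq:drift}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
In the proof of Lemma~\ref{lem:game}, $n$ is used only as a bound on $|X|$. In Lemma~\ref{lem:partition} it is used only as a bound on $n_{\ell+1}$. For a given $\ell$, we may replace it in both places, and in~\eqref{eq:K}, by $n'=\max\{2,g(r(\ell+1))\}$. We can then take $K=O(\ln n')$. The drift computation requires $\ell\ge12kK\ln n'$. The right-hand side is $o(\ell)$, so a large constant $\ell$ suffices.
\end{proof}

\section{Proof of Lemma~\ref{lem:stable}}\label{sec:stable}

\begin{decomposition}[Ghaffari and Grunau~\cite{GG}]
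In $\widetilde O(\log^2n)$ deterministic LOCAL rounds, the vertices of any $n$-vertex graph can be partitioned into $\chi=O(\log n)$ classes such that every connected component of the subgraph induced by a class has diameter $O(\log n)$.
\end{decomposition}

Put
\[
\alpha=\frac\beta{3J\chi},\qquad b=R\Big\lceil\frac{2\ln n}\alpha\Big\rceil,\qquad h=2b+R\enspace.
\]
Decompose the graph that joins vertices at distance at most $h$ in $G$. This gives classes $V_1,\ldots,V_\chi$. Each class is a union of \emph{clusters} of diameter $O(h\log n)$, at pairwise distance more than $h$.

Let $V_{\le j}=V_1\cup\cdots\cup V_j$ and $\beta_j=j\beta/\chi$. Call $\sigma\in\Omega$ \emph{$j$-stable} if
\[
\Phi(\tau)\ge\Phi(\sigma)-\beta_j\,d(\sigma,\tau)\qquad\text{for all }\tau\in\Omega\text{ with }\Diff(\sigma,\tau)\subseteq V_{\le j}\enspace.
\]
The all-blank state is $0$-stable, and we want a $\chi$-stable state. Phase $j$ replaces a $(j-1)$-stable state $\sigma$ by a minimizer $\tau$ of
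\begin{equation}\label{eq:prox}
\Phi(\tau)+\beta_j\,d(\sigma,\tau)\qquad\text{subject to }\tau\in\Omega,\ \ \Diff(\sigma,\tau)\subseteq V_{\le j}\enspace.
\end{equation}
By the triangle inequality for $d$, every minimizer is $j$-stable. The next lemma shows that~\eqref{eq:prox} is a local problem.

\begin{lemma}\label{lem:decay}
If $\sigma$ is $(j-1)$-stable and $\tau$ minimizes~\eqref{eq:prox}, then every vertex of $\Diff(\sigma,\tau)$ is within distance $b$ of $V_j$.
\end{lemma}
\begin{proof}
Let $D=\Diff(\sigma,\tau)$. For $s\ge0$, let $D_s$ consist of the vertices of $D$ at distance more than $sR$ from $V_j$. Note that $D_0\subseteq V_{\le j-1}$. Fix $s\ge1$, and split $D$ into the near set $D\setminus D_{s-1}$, the layer $Y=D_{s-1}\setminus D_s$, and the far set $D_s$.

Blank the layer in $\sigma$ and in $\tau$ to get $\hat\sigma,\hat\tau\in\Omega$. Then exchange their values on the far set to get $\sigma',\tau'$. A set of diameter at most $R$ misses the near set or the far set. On such a set, the pair $(\sigma',\tau')$ therefore coincides with $(\hat\tau,\hat\sigma)$ or with $(\hat\sigma,\hat\tau)$. Applied to the forbidden patterns, this shows that $\sigma',\tau'\in\Omega$. Applied to the terms of $\Phi$, it shows that
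\[
\Phi(\sigma')+\Phi(\tau')=\Phi(\hat\sigma)+\Phi(\hat\tau)\le\Phi(\sigma)+\Phi(\tau)+2J|Y|\enspace.
\]
We have $\Diff(\sigma,\sigma')\subseteq Y\cup D_s\subseteq V_{\le j-1}$ and $\Diff(\sigma,\tau')\subseteq D\setminus D_s$. The stability of $\sigma$ and the minimality of $\tau$ thus give
\[
\Phi(\sigma')\ge\Phi(\sigma)-\beta_{j-1}(|Y|+|D_s|),\qquad\Phi(\tau')\ge\Phi(\tau)+\beta_j|D_s|\enspace.
\]
Combining the three inequalities yields $(\beta/\chi)|D_s|\le(2J+\beta_{j-1})|Y|\le3J|Y|$. In other words, $|D_{s-1}|\ge(1+\alpha)|D_s|$, and so $|D_s|\le n(1+\alpha)^{-s}$. As $\ln(1+\alpha)>\alpha/2$, this is less than $1$ for $s=b/R$.
\end{proof}

For each cluster $X$ of $V_j$, let $X^+$ be the set of vertices of $V_{\le j}$ within distance $b$ of $X$. By Lemma~\ref{lem:decay}, we may restrict~\eqref{eq:prox} to changes inside $\bigcup_XX^+$. The sets $X^+$ are at pairwise distance more than $R$, so no forbidden pattern and no term of $\Phi$ meets two of them. The restricted problem therefore splits into independent problems, one for each cluster. Each cluster gathers the data within distance $b+R$, solves its problem, and distributes the solution. This takes $O(h\log n)$ rounds.

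The decomposition and the $\chi$ phases together take $h\cdot\widetilde O(\log^2n)$ rounds, and $h=O(R(J/\beta)\log^2n)$.\qed

\section{Application to Coloring Triangle-Free Graphs}

\subsection{Earlier Works and Statement of Result}

Molloy~\cite{Molloy} proved by entropy compression that triangle-free graphs of maximum degree $\Delta$ have list chromatic number at most $(1+o(1))\Delta/\ln\Delta$. Bernshteyn~\cite{Bern} gave a proof through the Lopsided LLL. Both proofs work with partial proper colorings, which do not form a product space. The distributed algorithm of Pettie and Su~\cite{PS} uses $(4+\epsilon)\Delta/\ln\Delta$ colors, and reaches $(1+\epsilon)\Delta/\ln\Delta$ if the girth is at least five. Davies-Peck and Zhang~\cite{DZ} made it much faster with the same numbers of colors. Our algorithm takes more rounds than theirs but attains Molloy's constant.

\begin{theorem}\label{thm:color}
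For every $\epsilon\in(0,1]$ there is $\Delta_0$ with the following property. Let $G$ be an $n$-vertex triangle-free graph of maximum degree $\Delta\ge\Delta_0$, whose vertices know $n$ and $\Delta$ and have lists of at least $(1+\epsilon)\Delta/\ln\Delta$ colors. Then a proper coloring from the lists can be found deterministically in $\widetilde O_\epsilon(\log^2\Delta\,\log^7n)$ LOCAL rounds.
\end{theorem}

Our flaws follow~\cite{Molloy,Bern}, but we need different actions. Molloy's actions recolor an entire neighborhood, which would give $k=\Delta$ in Theorem~\ref{thm:local}. Ours recolor $O_\epsilon(\log\Delta)$ vertices, using the freedom not to regenerate the measure.

\subsection{Freeing One Color}

Truncate each list $\mathcal C_v$ to $Q=\lceil(1+\epsilon)\Delta/\ln\Delta\rceil$ colors. Let $\Omega$ be the set of partial proper colorings from these lists, and let $\mu$ be uniform. Let $L_v(\sigma)$ be the set of colors in $\mathcal C_v$ that do not appear on the neighborhood $N(v)$. Put
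\[
a=\epsilon/10,\qquad y=\lceil\Delta^a\rceil,\qquad s=\lceil6/a\rceil\enspace.
\]
All estimates below assume that $\Delta$ is large in terms of $\epsilon$.

Fix a partial proper coloring of the vertices outside $N(v)$ in which $v$ is blank. Since $N(v)$ is an independent set, this determines $L_u$ for every $u\in N(v)$, and the extensions to $N(v)$ form the product $\Pi=\prod_{u\in N(v)}(L_u\cup\{\bot\})$. For $c\in\mathcal C_v$, let
\[
p_c=\prod_{u\in N(v):\,c\in L_u}\Big(1+\frac1{|L_u|}\Big)^{-1}\enspace.
\]
Call $c\in\mathcal C_v$ \emph{light} in $\sigma\in\Pi$ if it appears on at most $(2/\epsilon)\ln\Delta$ neighbors of $v$.

To \emph{free a color} at $v$, choose a light color $c$ with probability proportional to $p_c$. Then give each neighbor $u$ colored $c$ an independent uniform value in $(L_u\cup\{\bot\})\setminus\{c\}$. This is a truncated form of the size-bias coupling used in Poisson approximation~\cite{BHJ}. It changes at most $(2/\epsilon)\ln\Delta$ variables and increases $|L_v|$ by at most one. Let $W$ be its transition matrix on $\Pi$.

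\begin{lemma}\label{lem:free}
For every $\tau\in\Pi$ we have $\sum_{\sigma\in\Pi}W(\sigma,\tau)\le|L_v(\tau)|\,\Delta^{-3a}$.
\end{lemma}
\begin{proof}
In any $\sigma\in\Pi$, at most $(\epsilon/2)\Delta/\ln\Delta$ colors of $\mathcal C_v$ fail to be light. So the set $\Lambda$ of light colors has size at least $(1+\epsilon/2)\Delta/\ln\Delta$. A neighbor $u$ contributes at most $|L_u|$ factors to $\prod_{c\in\Lambda}p_c$, and the product of these factors is at least $1/e$. Hence $\prod_{c\in\Lambda}p_c\ge e^{-\Delta}$. By the inequality of arithmetic and geometric means,
\[
\sum_{c\in\Lambda}p_c\ge|\Lambda|\,e^{-\Delta/|\Lambda|}\ge\frac{\Delta^{\epsilon/(2+\epsilon)}}{\ln\Delta}\ge\Delta^{3a}\enspace.
\]
Thus, in every $\sigma$, color $c$ is chosen with probability at most $p_c\Delta^{-3a}$.

For $c\in\mathcal C_v$, let $W_c$ be the matrix on $\Pi$ that recolors the neighbors colored $c$ as above. If $c\notin L_v(\tau)$, then column $\tau$ of $W_c$ is zero. Suppose that $c\in L_v(\tau)$. A neighbor $u$ with $c\in L_u$ either kept its value, or had color $c$ and moved to its value in $\tau$, which has probability $1/|L_u|$. All other neighbors kept their values. Therefore $\sum_\sigma W_c(\sigma,\tau)=1/p_c$. Multiplying by $p_c\Delta^{-3a}$ and summing over $c\in L_v(\tau)$ proves the lemma.
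\end{proof}

\subsection{Applying Theorem~\ref{thm:local}}

We use two kinds of flaws.\medskip

\noindent{\bf Few available colors.} The flaw $f_v$ is present if $v$ is blank and $|L_v|<y$. To address it, free a color at $v$ a total of $s$ times. Every state visited has $|L_v|\le y+s\le\Delta^{2a}$. By Lemma~\ref{lem:free}, the restriction of $W$ to such states has column sums at most $\Delta^{-a}$. Its $s$-th power has column sums at most $\Delta^{-as}$. Since $\mu$ is uniform, the charge~\eqref{eq:charge} is at most $\Delta^{-as}\le\Delta^{-6}$.\medskip

\noindent{\bf A contested color.} For $c\in\mathcal C_v$, the flaw $f_{v,c}$ is present if $v$ is blank, $c\in L_v$, and at least $y/20$ blank neighbors $u$ have $c\in L_u$. To address it, give color $c$ to a uniformly random set of $s$ such neighbors. The coloring stays proper because $N(v)$ is independent. No neighbor of $v$ had color $c$ before, so the old state is recovered by blanking the neighbors colored $c$. The charge is therefore at most
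\[
\binom{\lceil y/20\rceil}{s}^{-1}\le\Big(\frac{20s}y\Big)^s\le\Delta^{-5}\enspace.
\]

Take the ball of radius $2$ around $v$ as the scope of each flaw at $v$. The instance is then $(4,k)$-local with $k=O_\epsilon(\log\Delta)$, and $q=Q+1\le n$. Changing the variable at $u$ affects only flaws at vertices within distance $2$ of $u$, so $|F_u|\le(1+\Delta^2)(Q+1)\le\Delta^3$. An action at $v$ changes only $N(v)$. We can thus take $\Gamma(i)$ to consist of the flaws at vertices within distance $3$, and $|\Gamma(i)|\le(1+\Delta^3)(Q+1)\le\Delta^4$.

With $\psi_i=\Delta^{-4}$ for every flaw, the left-hand side of~\eqref{eq:cond} in the causality case is at most
\[
\Delta^4\cdot\Delta^{-5}\cdot(1+\Delta^{-4})^{\Delta^4}\le\frac e\Delta\le\frac12\enspace.
\]
Hence $\delta=1/2$, $\lambda=0$ and $Z\le e$, and the instance is $O(\log n)$-gauged. Theorem~\ref{thm:local} finds a flawless partial coloring in $\widetilde O_\epsilon(\log^2\Delta\log^7n)$ rounds.

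We finish with Reed's argument~\cite{Reed}, as a second application of Theorem~\ref{thm:local}. Each colored vertex keeps its color. Each uncolored vertex $v$ takes $y$ colors of $L_v$ as its domain. On this product space, with the uniform measure, define a flaw for every edge between two uncolored vertices and every color in both of their domains. The flaw is that both ends take that color, and it is addressed by resampling both ends uniformly. Its charge is $y^{-2}$.

As no $f_{v,c}$ is present, each vertex is involved in at most $y^2/20$ of the new flaws, so we can take $|\Gamma(i)|\le y^2/10$. With $\psi_i=4/y^2$, the left-hand side of~\eqref{eq:cond} is at most $e^{2/5}/4<1/2$, and $Z\le e^{1/5}$. This instance is $(1,2)$-local and $O(\log n)$-gauged, so it is solved in $\widetilde O(\log^7n)$ rounds. Its flawless states are proper colorings of $G$ from the lists, which proves Theorem~\ref{thm:color}.\qed

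\begin{thebibliography}{99}\small

\bibitem{AI14} D. Achlioptas and F. Iliopoulos. Random walks that find perfect objects and the Lov\'asz Local Lemma. \emph{J. ACM} 63, 2016.

\bibitem{AI} D. Achlioptas and F. Iliopoulos. Focused stochastic local search and the Lov\'asz Local Lemma. \emph{SODA}, 2016. arXiv:1507.07633.

\bibitem{AIK} D. Achlioptas, F. Iliopoulos and V. Kolmogorov. A local lemma for focused stochastic algorithms. \emph{SIAM J. Comput.} 48, 2019.

\bibitem{AIS} D. Achlioptas, F. Iliopoulos and A. Sinclair. Beyond the Lov\'asz Local Lemma: point to set correlations and their algorithmic applications. \emph{FOCS}, 2019.

\bibitem{AY} S. Assadi and H. Yazdanyar. Fully dynamic algorithms for coloring triangle-free graphs. arXiv:2604.20648.

\bibitem{BBAKOSS} A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid and J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

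\bibitem{BHJ} A. D. Barbour, L. Holst and S. Janson. \emph{Poisson Approximation}. Oxford University Press, 1992.

\bibitem{Bern} A. Bernshteyn. The Johansson--Molloy theorem for DP-coloring. \emph{Random Structures Algorithms} 54, 2019.

\bibitem{CKR} G. C\u{a}linescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. \emph{SODA}, 2001.

\bibitem{DZ} P. Davies-Peck and X. Zhang. Triangle-free coloring in LOCAL via resilient Lov\'asz Local Lemma. arXiv:2608.13357.

\bibitem{Ekeland} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47, 1974.

\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. System Sci.} 69, 2004.

\bibitem{FG} M. Fischer and M. Ghaffari. Sublogarithmic distributed algorithms for Lov\'asz Local Lemma, and the complexity hierarchy. \emph{DISC}, 2017.

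\bibitem{FGHMN} M. Flin, M. Ghaffari, M. M. Halld\'orsson, Y. Maus and A. Nolin. LOCAL LLL in $\mathrm{poly}(\log\log n)$ rounds. arXiv:2610.17133.

\bibitem{GG} M. Ghaffari and C. Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. \emph{FOCS}, 2024.

\bibitem{GHK} M. Ghaffari, D. G. Harris and F. Kuhn. On derandomizing local distributed algorithms. \emph{FOCS}, 2018.

\bibitem{HMRST} B. Haeupler, S. Mitrovi\'c, S. Ramachandran, W.-H. Sheu and R. Tarjan. Dynamic construction of the Lov\'asz Local Lemma. arXiv:2604.20836.

\bibitem{Harris} D. G. Harris. Oblivious resampling oracles and parallel algorithms for the Lopsided Lov\'asz Local Lemma. \emph{SODA}, 2019.

\bibitem{HIK} D. G. Harris, F. Iliopoulos and V. Kolmogorov. A new notion of commutativity for the algorithmic Lov\'asz Local Lemma. \emph{RANDOM}, 2021.

\bibitem{HV} N. J. A. Harvey and J. Vondr\'ak. An algorithmic proof of the Lov\'asz Local Lemma via resampling oracles. \emph{FOCS}, 2015.

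\bibitem{Kol} V. Kolmogorov. Commutativity in the algorithmic Lov\'asz Local Lemma. \emph{SIAM J. Comput.} 47, 2018.

\bibitem{Molloy} M. Molloy. The list chromatic number of graphs with small clique number. \emph{J. Combin. Theory Ser. B} 134, 2019.

\bibitem{MT} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz Local Lemma. \emph{J. ACM} 57, 2010.

\bibitem{PS} S. Pettie and H.-H. Su. Distributed coloring algorithms for triangle-free graphs. \emph{Inform. and Comput.} 243, 2015.

\bibitem{Reed} B. Reed. The list colouring constants. \emph{J. Graph Theory} 31, 1999.

\bibitem{RG} V. Rozho\v{n} and M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. \emph{STOC}, 2020.

\bibitem{Willems} J. C. Willems. Dissipative dynamical systems, part I: general theory. \emph{Arch. Rational Mech. Anal.} 45, 1972.

\end{thebibliography}

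\appendix

\section{Proof of Proposition~\ref{prop:limits}}\label{sec:examples}

All three examples are in the causality case. Each flaw is addressed by a deterministic injective map, so its charge is the largest ratio $\mu(\sigma)/\mu(\tau)$ over its transitions. We write $x_v$ for the variable at $v$.\medskip

\noindent{\bf Part (a).} Take the path $1,\ldots,n$ with values $*,0,1$. Let $\mu$ be the product measure in which these values have weights $n^2,1,4$. The flaw $g_i$ is that $x_i=*$, and addressing it sets $x_i=0$. The flaw $f_i$ is that $x_i=0$ and either $i=1$ or $x_{i-1}=1$, and addressing it sets $x_i=1$.

The flaw $g_i$ has charge $n^2$ and can introduce only $f_i$. The flaw $f_i$ has charge $1/4$ and can introduce only $f_{i+1}$. So~\eqref{eq:cond} holds with $\delta=1/2$, using $\psi=4n^2$ for each $g_i$ and $\psi=1$ for each $f_i$. Both $\lambda$ and $\ln Z$ are $O(\log n)$.

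A sample from $\mu$ equals $*$ everywhere with probability at least $1-5/n$. From that state, $x_i$ can become $1$ only in a later round than $x_{i-1}$, and the only flawless state equals $1$ everywhere.\medskip

\noindent{\bf Part (b).} Take the same path with binary variables, and a bit $z$ known only to vertex $1$. Let $f_1$ be $x_1\ne z$, and let $f_i$ be $x_i\ne x_{i-1}$ for $i>1$. Addressing $f_i$ flips $x_i$. This removes $f_i$ and can introduce only $f_{i+1}$. The only flawless state equals $z$ everywhere, so vertex $n$ must learn $z$, which takes $n-1$ rounds. Condition~\eqref{eq:cond} holds in each of the following three ways.
\begin{itemize}
\item Let $\mu(\sigma)\propto\prod_{i\in U(\sigma)}4^{-(n+1-i)}$ and $\psi_i=1$. All charges are at most $1/4$, so $\delta=1/2$, $Z\le4$ and $\lambda=O(n)$.
\item Let $\mu$ be uniform and $\psi_i=2(n+1-i)$. All charges are $1$, so $\delta=1/(2n)$, $\lambda=0$ and $\ln Z=O(\log n)$.
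\item Let $\mu$ be uniform and $\psi_i=4^{n+1-i}$. Then $\delta=1/2$, $\lambda=0$ and $\ln Z=O(n)$.
\end{itemize}

\noindent{\bf Part (c).} Take a complete binary tree with binary variables, and a bit $z$ known only to the leaves. A leaf $v$ is flawed if $x_v\ne z$. An internal vertex $v$ is flawed if both of its children differ from it. Addressing the flaw flips $x_v$, which can introduce only the flaw of the parent.

Let $H(\sigma)$ be the number of edges whose ends differ, plus twice the number of flawed leaves. Every action lowers $H$ by at least $1$. For $\mu\propto4^{-H}$, all charges are therefore at most $1/4$. With $\psi=1$ we get $\delta=1/2$, $Z\le4$ and $\lambda\le3\ln4$. The only flawless state equals $z$ everywhere, and the root is at distance $\Omega(\log n)$ from every leaf.\medskip

In (b) and (c), an algorithm that uses fewer rounds gives the distant vertex an output whose law does not depend on $z$. For one of the two values of $z$ it therefore fails with probability at least $1/2$.\qed

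\end{document}
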